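# THE LIMITS OF COPOSITIVE CUTS FOR STANDARD BI-QUADRATIC AND MULTI-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the doubly nonnegative relaxation of minimizing a multi-quadratic form over $d$ simplices in $\Re^n$, strengthened by copositive cuts on the individual matrix variables. Errors are measured relative to the range of the form, with $d$ and $\varepsilon$ fixed and $n$ large. If the cuts do not depend on the objective, then $\exp(n^{2-o(1)})$ of them are needed to bring the worst-case error $\varepsilon$ below $(3^d-1)/2$, which is the guarantee given by the smallest coefficient, whereas $\exp(O(n^2))$ cuts give error $\varepsilon$. If $d=2$ and the cuts may depend on the objective, then $O(n^2)$ cuts give error $1$, as many as $n^{(\log n)^{1-o(1)}}$ can be needed for error $1-\varepsilon$, and $n^{O(\log n)}$ give error $\varepsilon$. These bounds are unconditional. Finally, for $d=2$ the relaxation itself can be approximated in polynomial time with ratio $1/2-\varepsilon$. Under the randomized Exponential Time Hypothesis, ratio $1/2+\varepsilon$ is impossible in polynomial time, although the original problem has a polynomial time approximation scheme.

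**Key words:** *standard multi-quadratic optimization, copositive cut, doubly nonnegative relaxation, bi-linear programming, approximation bound*

**Mathematics Subject Classification:** *90C26, 90C22, 90C60*

## 1 Introduction

This paper concerns relaxations of the Standard Multi-Quadratic Optimization Problem (StMQP)

$$\begin{array}{ll}\min & p_{\mathcal A}(x^{(1)},\ldots,x^{(d)}):=F_{\mathcal A}\big(x^{(1)}(x^{(1)})^\top,\ldots,x^{(d)}(x^{(d)})^\top\big)\\ \text{s.t.}& x^{(1)},\ldots,x^{(d)}\in\Delta_n,\end{array}\tag{1.1}$$

where $\Delta_n$ is the standard simplex in $\Re^n$, $n\ge2$, and

$$F_{\mathcal A}(X^{(1)},\ldots,X^{(d)})=\sum a_{i_1j_1\ldots i_dj_d}X^{(1)}_{i_1j_1}\cdots X^{(d)}_{i_dj_d}.$$

The real tensor $\mathcal A$ is symmetric in each pair $(i_k,j_k)$. The cases $d=1$ and $d=2$ are the standard quadratic and bi-quadratic problems, StQP and StBQP.

A symmetric matrix $P$ is *copositive* if $x^\top Px\ge0$ for all $x\ge0$. For a finite set $\mathcal P$ of copositive matrices, called *cuts*, let

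$$\mathcal D(\mathcal P)=\{X\mid X\succeq0,\ X\ge0,\ J\bullet X=1,\ P\bullet X\ge0\text{ for all }P\in\mathcal P\},$$

where $J$ is the all-one matrix and $\bullet$ is the trace inner product. A lower bound for (1.1) is

$$v_{\mathcal A}(\mathcal P)=\min\big\{F_{\mathcal A}(X^{(1)},\ldots,X^{(d)})\mid X^{(1)},\ldots,X^{(d)}\in\mathcal D(\mathcal P)\big\}.\tag{1.2}$$

With no cuts this is the doubly nonnegative relaxation, and with all copositive cuts it would be exact. For $d=2$ it was proposed by Ling, Zhang and Qi [18, (5.4)–(5.6)]. They use a separate set of cuts for each variable. Passing to the union only strengthens the relaxation, so we use one set. They left two questions open: how to choose the cuts, and how to solve the resulting problem approximately.

For $d=1$, cuts of this kind were developed in [8, 9], and separation procedures in [10, 11]. Those papers construct useful cuts. Here we ask what the best set of cuts of a given size can achieve. Problem (1.1) itself is well approximable. A polynomial time approximation scheme (PTAS) was given in [7] for $d=1$, and in [17] for StBQP and its extension to fixed $d$. Both papers also reach any fixed accuracy by linear programs of polynomial size that use additional variables. Consequently, lower bounds for extended formulations, such as [16], cannot give superpolynomial bounds for our question.

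Let $p^{\min}_{\mathcal A}<p^{\max}_{\mathcal A}$ be the extreme values of the objective in (1.1), and put

$$\operatorname{err}(\mathcal A,\mathcal P)=\frac{p^{\min}_{\mathcal A}-v_{\mathcal A}(\mathcal P)}{p^{\max}_{\mathcal A}-p^{\min}_{\mathcal A}}.$$

We answer the worst-case form of both questions. In the following summary, $d$ and a small $\varepsilon>0$ are fixed, $n$ is large, and the constants depend on $d$ and $\varepsilon$.

1. **Cuts chosen in advance** (Theorem 2.3). The error never exceeds $(3^d-1)/2$. Every set of at most $\exp(n^2e^{-C\sqrt{\log n}})$ cuts has error within $\varepsilon$ of this on some instance. A suitable set of $\exp(O(n^2))$ cuts has error at most $\varepsilon$ on all instances.
2. **Cuts adapted to the instance, $d=2$** (Theorems 3.2 and 3.7). Error at most $1$ is attained with $n(n+1)$ cuts, and error at most $\varepsilon$ with $n^{O(\log n)}$ cuts. On some instances, every set of at most $n^{c\log n/(\log\log n)^6}$ cuts has error at least $1-\varepsilon$.
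3. **Solving the relaxation, $d=2$** (Theorems 4.2 and 4.4). Under the randomized Exponential Time Hypothesis, the threshold for polynomial time approximation of (1.2) is exactly $1/2$.

The lower bound in the second item is the main result. It needs no complexity assumption, and it applies to every method that adds copositive cuts to (1.2), however much time is spent on finding them. It has no counterpart for StQP, where the single cut $\mathcal A-p_{\mathcal A}^{\min}J$ closes the gap. To our knowledge all three lower bounds are new, the first even for $d=1$. The upper bounds use standard arguments, notably the sampling method of [19]; see also [1, 5]. Other borrowed ideas are credited where they are used.

We use the following notation. Logarithms are natural, $[n]=\{1,\ldots,n\}$, $\mathbf e_i$ is a unit vector, and $\mathbf 1_C$ is the indicator vector of a set $C$. The set of nonnegative symmetric matrices with $J\bullet X=1$ is denoted by $\Sigma_n$. A matrix is *completely positive* if it is a sum of matrices $xx^\top$ with $x\ge0$. Such a matrix satisfies every cut. For $d=2$, the symmetric matrices $\mathcal AX$ and $Y\mathcal A$ are defined by $F_{\mathcal A}(X,Y)=(\mathcal AX)\bullet Y=(Y\mathcal A)\bullet X$. We call $\mathcal A$ *normalized* if $p^{\min}_{\mathcal A}=-1$ and $p^{\max}_{\mathcal A}=1$. This can be arranged by shifting and positively scaling all entries, which does not change the error.

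Sections 2, 3 and 4 treat the three items in turn. Section 5 lists what remains open.

## 2 Bounds Based Upon Cuts Chosen in Advance

For $X\in\Sigma_n$, let $D_X$ be the diagonal matrix of row sums of $X$. With $z_{ij}=(\mathbf e_i+\mathbf e_j)/2$ we have

$$\tfrac12(X+D_X)=\sum_{i,j}X_{ij}z_{ij}z_{ij}^\top,\qquad D_X=\sum_{i,j}X_{ij}z_{ii}z_{ii}^\top.\tag{2.1}$$

In particular, every nonnegative, diagonally dominant symmetric matrix is completely positive.

**Lemma 2.1.** *If $\mathcal A$ is normalized, then $|F_{\mathcal A}|\le3^d$ on $\Sigma_n^d$. Hence all entries of $\mathcal A$ lie in $[-3^d,3^d]$, and $\operatorname{err}(\mathcal A,\mathcal P)\le(3^d-1)/2$ for every $\mathcal P$.*

*Proof.* Write $X=2\cdot\frac12(X+D_X)-D_X$. By (2.1), this is a linear combination of the matrices $z_{ij}z_{ij}^\top$ whose coefficients have absolute sum at most $3$. Expand each argument of $F_{\mathcal A}$ in this way. □

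Thus the smallest entry of $\mathcal A$, the cheapest bound in [18], already has error at most $(3^d-1)/2$. To show how hard it is to improve on this, we need the construction of Behrend [4] and Ruzsa and Szemerédi [21].

**Lemma 2.2.** *Fix $r\ge3$. For large $N$ there are an integer $L\ge Ne^{-O(\sqrt{\log N})}$ and a family $\mathcal C$ of $NL$ subsets of size $r$ of an $rN$-element set with the following properties. Each point lies in exactly $L$ members. Two distinct points lie in at most one member. If each pair among three distinct points lies in a member, then all three lie in one member.*

*Proof.* Let $h=\lfloor\sqrt{\log N}\rfloor$ and $D=\lfloor(N/r)^{1/h}/r\rfloor$. Consider the integers with $h$ digits in base $rD$, all digits being less than $D$. They lie in $[0,N/r)$. A subset $B$ of them, of size $L\ge D^h/(hD^2)\ge Ne^{-O(\sqrt{\log N})}$, has a constant sum of squared digits.

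Suppose that $\alpha b+\beta b'\equiv(\alpha+\beta)b''\pmod N$, where $b,b',b''\in B$ and $\alpha,\beta$ are positive integers with $\alpha+\beta<r$. Both sides lie in $[0,N)$ and no carries occur, so the digit vectors satisfy the same equation. They lie on a sphere, whence $b=b'=b''$.

On $[r]\times\mathbb Z_N$, take the sets $\{(i,a+ib)\mid i\in[r]\}$ with $a\in\mathbb Z_N$ and $b\in B$. Each point lies in $L$ of them, and two points of a member determine $b$ and $a$. Three pairwise covered points have first coordinates $i<i'<i''$. They give the congruence above with $\alpha=i'-i$ and $\beta=i''-i'$, so they lie in one member. □

**Theorem 2.3.** *Fix $d\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that the following hold for all large $n$.*

*(i) For every set $\mathcal P$ of at most $\exp(n^2e^{-C\sqrt{\log n}})$ cuts, there is a tensor $\mathcal A$ with $\operatorname{err}(\mathcal A,\mathcal P)\ge(3^d-1)/2-\varepsilon$.*

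*(ii) There is a set $\mathcal P$ of at most $\exp(Cn^2)$ cuts with $\operatorname{err}(\mathcal A,\mathcal P)\le\varepsilon$ for every $\mathcal A$.*

*Proof.* (i) Fix a small $\eta>0$ and an integer $r\ge3$ with $1/(r-1)\le\eta$. Apply Lemma 2.2 with $N=\lfloor n/r\rfloor$. We work on the first $\nu=rN$ coordinates, restricting the cuts to them and padding the other matrices with zeros.

Choose a uniformly random pair from each member of $\mathcal C$, independently. These pairs form a triangle-free graph with $NL$ edges and maximum degree at most $L$. Let $A$ be its adjacency matrix, and put

$$\kappa=2L/r,\qquad T=\big(2\nu/(\eta\kappa)\big)^2=e^{O(\sqrt{\log n})}.$$

Note that $J\bullet A=2NL=\kappa\nu$. We claim that every copositive $P$ satisfies

$$\operatorname{Prob}\{P\bullet A<-3\eta\kappa\operatorname{tr}P\}\le\exp\Big(-\frac{\eta^2NL}{2r^4T^2}\Big).\tag{2.2}$$

Copositivity gives $P_{ii}\ge0$ and $P_{ij}\ge-\sqrt{P_{ii}P_{jj}}$. The claim is therefore trivial when $\operatorname{tr}P=0$, and we may assume $\operatorname{tr}P=\nu$. Let $H=\{i\mid P_{ii}>T\}$. Define $\hat P_{ij}=0$ if $i\in H$ or $j\in H$, and $\hat P_{ij}=\min\{P_{ij},r^2T\}$ otherwise. Then

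$$P\bullet A\ge\hat P\bullet A-2\sum_{i\in H}\sqrt{P_{ii}}\sum_j\sqrt{P_{jj}}\ge\hat P\bullet A-\frac{2\nu^2}{\sqrt T}=\hat P\bullet A-\eta\kappa\nu.$$

The entries of $\hat P$ lie in $[-T,r^2T]$. Moreover, $\mathbf 1_S^\top\hat P\mathbf 1_S\ge0$ for each $S\in\mathcal C$. Indeed, if no entry indexed by $S\setminus H$ was truncated, this follows from copositivity. Otherwise one entry $r^2T$ outweighs all the negative entries. Consequently,

$$\mathrm E[\hat P\bullet A]=\binom r2^{-1}\Big(\sum_{S\in\mathcal C}\mathbf 1_S^\top\hat P\mathbf 1_S-L\operatorname{tr}\hat P\Big)\ge-\frac{\kappa\nu}{r-1}\ge-\eta\kappa\nu.$$

Now $\hat P\bullet A$ is a sum of $NL$ independent terms, each in an interval of length at most $4r^2T$. Hoeffding's inequality with deviation $\eta\kappa\nu=2\eta NL$ proves (2.2).

Let $W$ be an $(\eta/r)$-net of the unit sphere in $\Re^\nu$ with $|W|\le(3r/\eta)^\nu$. The right side of (2.2) is $\exp(-n^2e^{-O(\sqrt{\log n})})$. Hence, for large $C$, some outcome satisfies $P\bullet A\ge-3\eta\kappa\operatorname{tr}P$ for all $P\in\mathcal P$ and for all $P=ww^\top$ with $w\in W$. Since $\|A\|\le L$, every unit vector $u$ then satisfies

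$$u^\top Au\ge-3\eta\kappa-2L\eta/r=-4\eta\kappa.$$

It follows that

$$X=\frac{A+4\eta\kappa I_\nu}{(1+4\eta)\kappa\nu}\in\mathcal D(\mathcal P),\qquad A\bullet X=\frac1{1+4\eta}.$$

By the Motzkin–Straus theorem [20], the maximum of $x^\top Ax$ over $\Delta_n$ is $1-1/\omega$ for a graph with clique number $\omega$. So the range of $x^\top Ax$ is $[0,1/2]$ here, and $\mathcal A=-(4A-J)^{\otimes d}$ is normalized. Finally,

$$v_{\mathcal A}(\mathcal P)\le F_{\mathcal A}(X,\ldots,X)=-\Big(\frac4{1+4\eta}-1\Big)^d,$$

which proves (i) when $\eta$ is small.

(ii) Let $M=\lceil d3^d/\varepsilon\rceil$, and let $\mathcal P$ consist of all copositive integer matrices with entries in $[-2M,2M]$. Let $B$ be symmetric with entries in $[-1,1]$, and put $\lambda=\min_{x\in\Delta_n}x^\top Bx$. Rounding the entries of $M(B-\lambda J)$ upward gives a member of $\mathcal P$. Hence $B\bullet X\ge\lambda-1/M$ on $\mathcal D(\mathcal P)$.

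For normalized $\mathcal A$, Lemma 2.1 now lets us replace the matrices of an optimal solution of (1.2), one at a time, by matrices $xx^\top$ with $x\in\Delta_n$. Each replacement raises the objective by at most $3^d/M$, so $p^{\min}_{\mathcal A}\le v_{\mathcal A}(\mathcal P)+\varepsilon$. □

**Remark 2.4.** For $d=1$ and $\varepsilon<1/10$, the bound in (i) cannot be raised to $\exp(cn^2)$. Scale $Q=-\mathcal A$ so that $x^\top Qx$ has range $[0,1]$. Then $Q_{ij}\le2$, and the graph $G=\{ij\mid Q_{ij}>3/2\}$ is triangle-free. By the regularity lemma [22], for each $\delta>0$ this graph is covered by a blow-up $G_1$ of a triangle-free graph of bounded order and a subgraph $G_2\subseteq G$ with at most $\delta n^2$ edges. Letting $\delta\to0$ slowly, we need only $\exp(o(n^2))$ such unions. Each union is $K_6$-free by Ramsey's theorem, so it gives the cut $\frac45J-A_{G_1\cup G_2}$. These cuts force $Q\bullet X\le\frac32+\frac12\cdot\frac45$, that is, an error of at most $9/10$.

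## 3 Bounds Based Upon Cuts Adapted to the Instance

From now on $d=2$, so the threshold in Theorem 2.3 is $4$. In this section $\mathcal P$ may depend on $\mathcal A$ in an arbitrary way. We begin with the sampling argument of [19].

**Lemma 3.1.** *For $\eta\in(0,1)$ there is an explicit set $\mathcal Y\subseteq\Sigma_n$ of size $n^{O(\eta^{-2}\log n)}$ with the following property. If the entries of $\mathcal A$ lie in $[-M,M]$ and $Y\in\Sigma_n$, then some $Z\in\mathcal Y$ satisfies $|F_{\mathcal A}(X,Y)-F_{\mathcal A}(X,Z)|\le\eta M$ for all $X\in\Sigma_n$.*

*Proof.* Let $\mathcal Y$ consist of all averages of $s=\lceil4\eta^{-2}\log(2n)\rceil$ matrices of the form $(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)/2$. Form $Z$ by drawing $s$ independent pairs with probabilities $Y_{ij}$. By Hoeffding's inequality, some entry of $Z\mathcal A-Y\mathcal A$ exceeds $\eta M$ in absolute value with probability at most $2n^2e^{-s\eta^2/2}<1$. □

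**Theorem 3.2.** *Let $d=2$. For every $\mathcal A$ there is a set of at most $n(n+1)$ cuts with error at most $1$. For every $\mathcal A$ and $\varepsilon\in(0,1)$ there is a set of $n^{O(\varepsilon^{-2}\log n)}$ cuts with error at most $\varepsilon$.*

*Proof.* Let $\mathcal A$ be normalized. The matrices $J\pm\mathcal A(z_{ij}z_{ij}^\top)$, $i\le j$, are copositive, and they force $|F_{\mathcal A}(z_{ij}z_{ij}^\top,Y)|\le1$. Expanding $X$ as in Lemma 2.1 gives $F_{\mathcal A}(X,Y)\ge-3$. This proves the first assertion.

For the second, use Lemma 3.1 with $M=9$ and $\eta=\varepsilon/9$. For $Z\in\mathcal Y$, let $x_Z$ minimize $x^\top(Z\mathcal A)x$ over $\Delta_n$, with value $\lambda_Z$. Take the cuts $Z\mathcal A-\lambda_ZJ$ and $J+\mathcal A(x_Zx_Z^\top)$. If $(X,Y)$ is feasible and $Z$ approximates $Y$, then

$$F_{\mathcal A}(X,Y)\ge F_{\mathcal A}(X,Z)-\varepsilon\ge\lambda_Z-\varepsilon\ge F_{\mathcal A}(x_Zx_Z^\top,Y)-2\varepsilon\ge-1-2\varepsilon.\qquad\square$$

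We now show that any fixed improvement on error $1$ can require almost as many cuts as error $\varepsilon$. We shall construct a tensor with $p^{\min}_{\mathcal A}\ge-1/2$, together with many doubly nonnegative pairs $(X_\omega,Y_\omega)$ of value close to $-1$. Averaging the $X_\omega$, or the $Y_\omega$, over any set of indices that is not extremely small will give a completely positive matrix. A single cut can then remove only a tiny fraction of the pairs.

Three lemmas are needed. The first controls the true optimum.

**Lemma 3.3.** *Let $G,G'$ be graphs on $[n]$, and let $\Gamma:E(G)\times E(G')\to\{0,1\}$. Suppose that $\Gamma$ is not identically $1$ on $\{e,e'\}\times\{f,f'\}$ whenever $e,e'$ are two edges of a triangle in $G$ and $f,f'$ are two edges of a triangle in $G'$. Regard $\Gamma$ as a tensor by extending it by zero. Then $0\le p_\Gamma\le1/2$ on $\Delta_n\times\Delta_n$.*

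*Proof.* Let $W$ be a nonnegative symmetric matrix supported on the edges of a graph. We claim that there is a clique $\{a\}\cup S$, with $a\notin S$, such that

$$\max_{x\in\Delta_n}x^\top Wx\le\frac1{|S|+1}\sum_{b\in S}W_{ab}.\tag{3.1}$$

Take a maximizer $x$ with minimal support. As in [20], the support is a clique, because the objective is affine along $\mathbf e_i-\mathbf e_j$ when $i,j$ are nonadjacent. Let $x_a$ be a largest coordinate. By the first-order conditions, the maximum equals $(Wx)_a$. The vector $x$ is a convex combination of the uniform distributions on its nonempty level sets $\{i\mid x_i\ge t\}$, $t>0$. Each of these is a clique containing $a$, and one of them gives (3.1).

Let $(x,y)$ maximize $p_\Gamma$. Apply (3.1) in $G$ to $(yy^\top)\Gamma$, obtaining $a$ and $S$. Then apply it in $G'$ to the matrix with entries $\sum_{b\in S}\Gamma(ab,ij)$, obtaining $a'$ and $S'$. With $s=|S|$ and $s'=|S'|$, we get

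$$p_\Gamma^{\max}\le\frac z{(s+1)(s'+1)},$$

where $z$ is the number of ones in the matrix $(\Gamma(ab,a'b'))_{b\in S,\,b'\in S'}$.

This matrix has no $2\times2$ submatrix of ones. By symmetry we may assume $1\le s\le s'$. A column with $w$ ones satisfies $w\le1+\binom w2$. Hence $z\le s'+\binom s2\le s'(s+1)/2$, and the result follows. □

The second lemma turns an algebraically simple relation into a graph. Let $\mathbb F=\mathbb F_q$ with $q$ prime. Fix $\eta\in(0,1/2)$ and an integer $r\ge3$ with $1/(r-1)\le\eta$, and put $R=\binom r2$. In the rest of this section, implied constants may depend on $r$.

**Definition 3.4.** A subset of a coordinate space over $\mathbb F$ has *complexity at most $S$* if it is a coordinate projection of the solution set of at most $S$ equations of degree at most two in at most $S$ variables. Given a symmetric relation $\sim$ on a set $\Lambda$, a probability distribution $\mu$ on $\Lambda$ is *extendable* if there are $R$ jointly distributed elements of $\Lambda$, each with law $\mu$, that are pairwise related with probability at least $1-\eta$.

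Intersections and unions of boundedly many sets of complexity at most $S$ have complexity $O(S)$. For a union, introduce a variable $z$ for the value of each defining polynomial and a selector $s_c$ for each set. Then require $\sum_cs_c=1$, and $s_cz=0$ for every $z$ belonging to the $c$-th set.

The next proof uses the idea, familiar from zero-knowledge proofs based on multiparty computation [15], of splitting a witness into three shares, any two of which are uniformly distributed.

**Lemma 3.5.** *Let $q\ge\max\{5,\eta^{-2}\}$. Let $\sim$ be a symmetric relation of complexity at most $S$ on a coordinate space $\Lambda$ over $\mathbb F$. Then there are a graph with $q^{O(S)}$ vertices, a labelling of its edges by elements of $\Lambda$, and matrices $X_f\in\mathcal D(\emptyset)$, $f\in\Lambda$, indexed by its vertices, such that:*

*(a) any two edges of a triangle have related labels;*

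*(b) $\operatorname{tr}X_f\le2\eta$, and the off-diagonal part of $X_f$ is supported on edges labelled $f$;*

*(c) $\sum_f\mu(f)X_f$ is completely positive whenever $\mu$ is extendable.*

*Proof.* *Step 1: a quadratic map.* The set of pairwise related triples has complexity $O(S)$. Let $\Phi_0$ send the variables of a defining system to the triple $(f_1,f_2,f_3)$, followed by the values of the defining polynomials. Introduce a new scalar variable $\sigma$ and a new vector variable $\zeta$, and set $\Phi=(\Phi_0+\sigma\zeta,\ \sigma^2)$. This is a map of degree at most two,

$$\Phi:V\to W=\Lambda^3\times W_0,$$

between spaces of dimension $O(S)$. It has two properties. First, $(f_1,f_2,f_3,0)$ lies in its image if and only if $f_1,f_2,f_3$ are pairwise related. Second, let $\beta:V\times V\to W$ be the symmetric bi-linear map for which $\beta(\xi,\xi)$ is the quadratic part of $\Phi$. Then $\theta\cdot\beta\ne0$ for every nonzero $\theta\in W$.

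Put $\Psi(\xi,\xi')=2\beta(\xi,\xi')+\Phi(\xi)-\frac23\Phi(0)$. Then

$$\Psi(\xi_1,\xi_2)+\Psi(\xi_2,\xi_3)+\Psi(\xi_3,\xi_1)=\Phi(\xi_1+\xi_2+\xi_3).\tag{3.2}$$

Let $\iota_1,\iota_2,\iota_3:\Lambda\to W$ be the inclusions of the three copies of $\Lambda$.

*Step 2: the graph.* Orient each three-element set $\tau\subseteq[r]$ cyclically, and number its arcs $1,2,3$. A vertex consists of a type $a\in[r]$ and a pair $(\xi_a^\tau,w_a^\tau)\in V\times W$ for each $\tau\ni a$. Every type has the same number $m=q^{O(S)}$ of vertices.

Two vertices of distinct types are joined by an edge labelled $f$ if the following holds for every $\tau$ containing both types. Naming the types so that $a\to b$ is an arc of $\tau$, say the $i$-th, we require

$$w_b^\tau-w_a^\tau=\Psi(\xi_a^\tau,\xi_b^\tau)-\iota_i(f).\tag{3.3}$$

The label is unique because $\iota_i$ is injective. The types of a triangle form a set $\tau$. Adding its three equations (3.3) and using (3.2) shows that $(f_1,f_2,f_3,0)$ is in the image of $\Phi$. This proves (a).

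*Step 3: the matrices.* The edges labelled $f$ between types $a$ and $b$ form a regular bipartite graph. Let $H_f^{ab}$ be its doubly stochastic biadjacency matrix. We claim that

$$\|H_f^{ab}-J_m/m\|\le q^{-1/2}.\tag{3.4}$$

The matrix $H_f^{ab}$ is a tensor product. One factor averages over the coordinates that do not occur in (3.3). For each $\tau\supseteq\{a,b\}$ there is a further factor which, up to transposition, is

$$(H\phi)(\xi,w)=\mathrm E_{\xi'}\,\phi\big(\xi',\,w+\Psi(\xi,\xi')-\iota_i(f)\big).$$

Let $\chi$ be a nontrivial additive character of $\mathbb F$. For each $\theta\in W$, the functions $\psi(\xi)\chi(\theta\cdot w)$ form an invariant subspace of $H$, and these subspaces give an orthogonal decomposition. For $\theta=0$, the operator averages $\psi$. For $\theta\ne0$, it acts on $\psi$ by the matrix

$$\big(|V|^{-1}\chi(2\theta\cdot\beta(\xi,\xi'))\big)_{\xi,\xi'}$$

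followed by a diagonal unitary matrix. The displayed matrix times its adjoint has $(\xi,\xi')$ entry $1/|V|$ when $\xi-\xi'\in\ker(\theta\cdot\beta)$, and $0$ otherwise. This product has norm $|\ker(\theta\cdot\beta)|/|V|\le1/q$. So each factor preserves constants and has norm at most $q^{-1/2}$ on their orthogonal complement, which proves (3.4).

For a family $\mathbf f=(f_{ab})$ of labels indexed by the $R$ pairs of types, let $B_{\mathbf f}$ have zero diagonal blocks and off-diagonal blocks $H^{ab}_{f_{ab}}/(r-1)$. It is symmetric and doubly stochastic. By (3.4), it is within $q^{-1/2}$ in norm of $(J_r-I_r)\otimes J_m/((r-1)m)$. Hence $B_{\mathbf f}\succeq-2\eta I$. Write $B_f$ when all labels equal $f$, and set

$$X_f=\frac{B_f+2\eta I}{(1+2\eta)rm}.$$

Then $X_f\in\mathcal D(\emptyset)$, and (b) holds.

*Step 4: complete positivity.* Suppose that the labels in $\mathbf f$ are pairwise related. For each $\tau=\{a,b,c\}$, fix $\xi^\tau$ with $\Phi(\xi^\tau)=(f_1,f_2,f_3,0)$, where $f_i$ is the label on the $i$-th arc. Independently for each $\tau$, choose a uniformly random solution of

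$$\xi_a^\tau+\xi_b^\tau+\xi_c^\tau=\xi^\tau$$

together with the three equations (3.3). By (3.2), for any arc $a\to b$ these solutions are parametrized bijectively by $(\xi_a^\tau,\xi_b^\tau,w_a^\tau)\in V\times V\times W$.

We obtain a random clique with one vertex of each type. Its vertices of types $a,b$ form a uniformly random edge labelled $f_{ab}$ between these types. Its indicator vector $z$ therefore satisfies

$$m\,\mathrm E[zz^\top]=I+(r-1)B_{\mathbf f}.$$

Thus $B_{\mathbf f}+\eta I$ is completely positive. For arbitrary $\mathbf f$, the matrix $B_{\mathbf f}+I$ is completely positive by diagonal dominance.

Now let $\mathbf f$ be the random family provided by the extendability of $\mu$. Each block of $B_{\mathbf f}$ depends on a single label, so $\mathrm E B_{\mathbf f}=\sum_f\mu(f)B_f$. The labels fail to be pairwise related with probability at most $\eta$. Hence $\mathrm EB_{\mathbf f}+2\eta I$ is completely positive, which proves (c). □

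The third lemma supplies the relations. Its design was suggested by the certificate complexity separation of Balodis, Ben-David, Göös, Jain and Kothari [3], in which one certificate contradicts most opposing certificates at once and treats the few remaining ones individually. The use of Hall's theorem follows the expander construction of batch codes [14].

**Lemma 3.6.** *Let $k$ be large, and let $q\in[k^4,2k^4]$ be prime. There are coordinate spaces $\Lambda,\Lambda'$ over $\mathbb F_q$ with symmetric relations of complexity $O(k\log^2k)$, a function $\Gamma:\Lambda\times\Lambda'\to\{0,1\}$, and distributions $\mu_\omega$ on $\Lambda$ and $\mu'_\omega$ on $\Lambda'$, indexed by a finite set $\Omega$, such that:*

*(a) if $e\sim e'$ and $f\sim f'$, then $\Gamma$ is not identically $1$ on $\{e,e'\}\times\{f,f'\}$;*

*(b) $\Gamma=1$ on $\operatorname{supp}\mu_\omega\times\operatorname{supp}\mu'_\omega$ for every $\omega$;*

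*(c) if $\Omega_0\subseteq\Omega$ and $|\Omega_0|\ge2^{-k^2-1}|\Omega|$, then the averages of $\mu_\omega$ and of $\mu'_\omega$ over $\Omega_0$ are both extendable.*

*Proof.* *Step 1: a set system.* Let $K=\lceil100k\log q\rceil$ and $\ell=\lceil2K/k\rceil$. Choose an integer $h$ with $1/(2k)<\pi:=2^h/q\le1/k$. For $i\in[K]$, put

$$Z_i=\{t\in\mathbb F\mid\alpha_it+\beta_i\in\{0,\ldots,2^h-1\}\}.$$

We can choose $\alpha_i,\beta_i\in\mathbb F$ so that:

- (Z1) every set of $s\le k$ points meets at least $s$ of the $Z_i$;
- (Z2) every point lies in at most $\ell$ of the $Z_i$;
- (Z3) $|Z_i|\le q/k$ for all $i$.

To see this, choose the coefficients independently and uniformly. For fixed $i$, the events $t\in Z_i$ are pairwise independent. A set of $s$ points, $1\le s\le k$, therefore meets $Z_i$ with probability at least $s\pi-\binom s2\pi^2\ge s/(4k)$. The expected number of sets it meets is at least $25s\log q$. By Chernoff's inequality, it violates (Z1) with probability at most $q^{-3s}$. A given point violates (Z2) with probability at most $e^{-K/(3k)}\le q^{-33}$. Finally, (Z3) holds unless some $\alpha_i=0$, which has probability at most $K/q$. The total failure probability is $o(1)$.

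For each $t\in\mathbb F$, fix a surjection $j\mapsto i(t,j)$ from $[\ell]$ onto the nonempty set $\{i\mid t\in Z_i\}$.

*Step 2: labels and the test.* Let $\Omega$ consist of all tuples of polynomials

$$\omega=\big(M_0(T,U),M_1(U),\ldots,M_K(U)\big)$$

over $\mathbb F$ of degree less than $k$ in each variable. The elements of $\Lambda$ and $\Lambda'$ are, respectively, the tuples

$$e=\big(t,m_0(U),m_1(U),\ldots,m_\ell(U)\big),\qquad f=\big(u_0,g(T),(u_{c,i},y_{c,i})_{c,i}\big).$$

Here the $m_j$ and $g$ are polynomials of degree less than $k$, and the other entries lie in $\mathbb F$. The index $c$ runs over the two-element subsets of $[R]$, and $i$ runs over $[K]$. Set $\Gamma(e,f)=1$ exactly when

$$m_0(u_0)=g(t)\quad\text{and}\quad m_j(u_{c,i(t,j)})=y_{c,i(t,j)}\ \text{ for all }c\text{ and all }j\in[\ell].\tag{3.5}$$

To sample from $\mu_\omega$, choose $t$ uniformly and put $m_0=M_0(t,\cdot)$ and $m_j=M_{i(t,j)}$. To sample from $\mu'_\omega$, choose $u_0$ and all $u_{c,i}$ independently and uniformly, and put $g=M_0(\cdot,u_0)$ and $y_{c,i}=M_i(u_{c,i})$. Property (b) is immediate.

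*Step 3: the relations.* Primes mark the entries of a second label. Define $e\sim e'$ if $t=t'$ and, for every $j\in[\ell]$, the difference $D_j=m_j-m'_j$ satisfies

$$\gcd\big(D_j(U),D_j(U+t)\big)=1.\tag{3.6}$$

Write $f\to f'$ if $u_0=u'_0$ and, for some $c$, the elements $t_i=u'_{c,i}-u_{c,i}$ satisfy

$$t_i\in Z_i\text{ for all }i,\qquad\{t\in\mathbb F\mid g(t)=g'(t)\}\subseteq\{t_1,\ldots,t_K\}.\tag{3.7}$$

Define $f\sim f'$ if $f\to f'$ or $f'\to f$.

To prove (a), suppose that $e\sim e'$, that $f\to f'$, and that all four pairs satisfy (3.5). Then $g(t)=m_0(u_0)=g'(t)$. By (3.7), $t=t_i\in Z_i$ for some $i$, and so $i=i(t,j)$ for some $j$. By (3.5), $D_j$ vanishes both at $u_{c,i}$ and at $u'_{c,i}=u_{c,i}+t$. This contradicts (3.6).

*Step 4: complexity.* We represent auxiliary polynomials by their coefficients. A product of two polynomials of degree at most $s$ is then described by $O(s)$ variables and quadratic equations.

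For (3.6), introduce the powers $t^2,\ldots,t^{k-1}$, the coefficients of $D_j(U+t)$, and Bézout cofactors of degree less than $k$. This gives complexity $O(k\ell)=O(k\log k)$.

For (3.7), fix $c$. The condition $t_i\in Z_i$ is expressed by $\alpha_it_i+\beta_i=\sum_{j<h}2^jb_{ij}$ and $b_{ij}^2=b_{ij}$. A balanced tree of products describes $\Pi(T)=\prod_i(T-t_i)$. Together these need $O(K\log k)$ variables and equations.

Put $\delta=g-g'$. Repeated squaring gives integers $1=s_0,s_1,\ldots,s_L=q$, with $L=O(\log q)$, in which each $s_j$ with $j\ge1$ is a sum $s_{j'}+s_{j''}$ of earlier terms. Introduce polynomials $\rho_j,\sigma_j$ of degree less than $2k$ and $\phi,\psi$ of degree at most $K+k$, subject to

$$\rho_0=T,\qquad\rho_j=\rho_{j'}\rho_{j''}-\sigma_j\delta,\qquad\Pi=\phi\delta+\psi(\rho_L-T).\tag{3.8}$$

If (3.8) holds and $t\in\mathbb F$ is a root of $\delta$, then $\rho_L(t)=t^q=t$, so $\Pi(t)=0$. This is the inclusion in (3.7).

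Conversely, suppose that the inclusion holds. Then $\delta\ne0$ because $K<q$, and we define $\rho_j$ for $j\ge1$ by division with remainder. The polynomial $\gcd(\delta,\rho_L-T)=\gcd(\delta,T^q-T)$ is the product of $T-t$ over the distinct roots $t\in\mathbb F$ of $\delta$. It divides $\Pi$, so Bézout's identity provides $\phi$ and $\psi$.

System (3.8) has size $O(k\log k)$. Taking the union over $c$ and over the two directions, we find that the second relation has complexity $O(K\log k)=O(k\log^2k)$.

*Step 5: extendability.* Draw $\omega^1,\ldots,\omega^R$ independently and uniformly from $\Omega_0$. We construct the $a$-th label from $\omega^a$. Since $R$ is fixed, it suffices to make the labels of each pair $a<b$ related with probability $1-o(1)$ as $k\to\infty$.

For $\Lambda$, use one uniform $t$ in all $R$ labels. Each label then has the required law. Let $E=\{i\in[K]\mid M_i^a=M_i^b\}$ and $j_0=\lceil k/\log k\rceil$. Prescribing $j_0$ of the polynomials $M_i$ defines a subset of $\Omega$ of density $q^{-kj_0}\le e^{-4k^2}$. Therefore

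$$\operatorname{Prob}\{|E|\ge j_0\}\le2^{k^2+1}K^{j_0}e^{-4k^2}=o(1).$$

Condition (3.6) can fail in only two ways. Either $t\in Z_i$ for some $i\in E$, or $t$ is a difference of two roots, in the algebraic closure and possibly equal, of a nonzero polynomial $M_i^a-M_i^b$. When $|E|<j_0$, this has probability at most $j_0/k+Kk^2/q=o(1)$.

For $\Lambda'$, use one uniform $u_0$ in all labels, and let $g^a=M_0^a(\cdot,u_0)$. We have $M_0^a=M_0^b$ with probability at most $2^{k^2+1}q^{-k^2}$. Otherwise $g^a=g^b$ for fewer than $k$ values of $u_0$. Hence $g^a\ne g^b$ with probability $1-o(1)$.

If $g^a\ne g^b$, their difference has fewer than $k$ roots. By (Z1) and Hall's theorem, we can assign to these roots $t$ distinct indices $i$ with $t\in Z_i$. Put $t_i=t$ for the assigned indices, and choose the remaining $t_i\in Z_i$ arbitrarily. If $g^a=g^b$, choose all $t_i\in Z_i$ arbitrarily.

For $c=\{a,b\}$, now draw fresh independent uniform points $u_{c,i}$. Use them in every label except the $b$-th, where we use $u_{c,i}+t_i$. Do this for every $c$, and fill in the values $y_{c,i}$ of each label from its own $\omega$.

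Given $\omega^1,\ldots,\omega^R$ and $u_0$, the points used in any one label are independent and uniform. Thus each label has the required law. By construction $f^a\to f^b$ whenever $g^a\ne g^b$. This proves (c). □

**Theorem 3.7.** *Let $d=2$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $n$, some tensor $\mathcal A$ with entries in $\{0,-1\}$ satisfies*

$$\operatorname{err}(\mathcal A,\mathcal P)\ge1-\varepsilon$$

*for every set $\mathcal P$ of at most $n^{c\log n/(\log\log n)^6}$ copositive matrices.*

*Proof.* Let $\eta=\varepsilon/8$. Apply Lemma 3.5 to the two relations of Lemma 3.6. We obtain labelled graphs $G,G'$ and matrices $X_e$, $e\in\Lambda$, and $Y_f$, $f\in\Lambda'$. Both graphs have at most $\exp(C_1k\log^3k)$ vertices, where $C_1\ge1$ depends only on $\varepsilon$. Choose

$$k=\Big\lfloor\frac{\log n}{C_1(\log\log n)^3}\Big\rfloor,$$

and add isolated vertices until both graphs have $n$ vertices. For a suitable $c>0$ we have $n^{c\log n/(\log\log n)^6}\le2^{k^2}$.

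Define $\Gamma$ on pairs of edges through their labels, and let $\mathcal A=-\Gamma$. Lemmas 3.5(a) and 3.6(a) give the hypothesis of Lemma 3.3. Hence $p^{\max}_{\mathcal A}=0$ and $p^{\min}_{\mathcal A}\ge-1/2$.

Put $X_\omega=\sum_e\mu_\omega(e)X_e$ and $Y_\omega=\sum_f\mu'_\omega(f)Y_f$. These matrices lie in $\mathcal D(\emptyset)$. By Lemmas 3.5(b) and 3.6(b),

$$F_{\mathcal A}(X_\omega,Y_\omega)\le-(1-2\eta)^2\quad\text{for all }\omega\in\Omega.$$

In particular $\mathcal A\ne0$, so $p^{\min}_{\mathcal A}<0$.

Let $|\mathcal P|\le2^{k^2}$, and suppose that no pair $(X_\omega,Y_\omega)$ is feasible for (1.2). Then one of the at most $2^{k^2+1}$ constraints $P\bullet X\ge0$ and $P\bullet Y\ge0$ fails for all $\omega$ in a set $\Omega_0$ of density at least $2^{-k^2-1}$. It also fails for the average over $\Omega_0$. That average is completely positive by Lemmas 3.6(c) and 3.5(c), a contradiction.

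Therefore $v_{\mathcal A}(\mathcal P)\le-(1-2\eta)^2$, and

$$\operatorname{err}(\mathcal A,\mathcal P)=\frac{|v_{\mathcal A}(\mathcal P)|}{|p^{\min}_{\mathcal A}|}-1\ge2(1-2\eta)^2-1\ge1-\varepsilon.\qquad\square$$

## 4 Approximation Solutions of the Bi-Linear Relaxation

We turn to the second question of [18], where the relaxation is noted to be NP-hard. The input consists of rational $\mathcal A$ and $\mathcal P$. Let $v$ and $\bar v$ be the minimum and maximum of $F_{\mathcal A}$ on $\mathcal D(\mathcal P)^2$. We use the quality measure of [18, Definition 4.1].

**Definition 4.1.** An algorithm for (1.2) has *ratio $\rho$* if it returns a feasible pair with $F_{\mathcal A}(X,Y)-v\le(1-\rho)(\bar v-v)$.

The second assertion below is an instance of the known sampling schemes [1, 5, 19]. It is included for comparison with Theorem 4.4.

**Theorem 4.2.** *Let $d=2$ and fix $\varepsilon\in(0,1/2)$. Ratio $1/2-\varepsilon$ is attainable in polynomial time. Ratio $1-\varepsilon$ is attainable in time $n^{O(\varepsilon^{-2}\log n)}$ times a polynomial in the input size.*

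*Proof.* Unless the objective is constant, we may assume that the smallest and largest entries of $\mathcal A$ are $-1$ and $1$. Lemma 2.1 then gives $\bar v-v\ge p_{\mathcal A}^{\max}-p_{\mathcal A}^{\min}\ge2/9$.

By diagonal dominance, $\mathcal D(\mathcal P)$ contains the ball of radius $1/(2n^3)$ about $(J+nI)/(2n^2)$ in the hyperplane $J\bullet X=1$. The ellipsoid method [13] therefore minimizes a linear function over $\mathcal D(\mathcal P)$ to any fixed accuracy in polynomial time, and returns a feasible point. We perform each minimization below with accuracy $\varepsilon/18$.

For the first assertion, minimize $F_{\mathcal A}(z_{ij}z_{ij}^\top,Y)$ over $Y\in\mathcal D(\mathcal P)$ for all $i\le j$, and return the best pair. If $(X^*,Y^*)$ is optimal, then $D_{X^*}$ is feasible. Hence

$$F_{\mathcal A}\big(\tfrac12(X^*+D_{X^*}),Y^*\big)\le\tfrac12(v+\bar v).$$

By (2.1), the same bound holds for some pair $(z_{ij}z_{ij}^\top,Y^*)$.

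For the second assertion, use Lemma 3.1 with $\eta=\varepsilon/18$. For each $Z\in\mathcal Y$, compute a minimizer $X_Z$ of $F_{\mathcal A}(\cdot,Z)$ over $\mathcal D(\mathcal P)$, and then minimize $F_{\mathcal A}(X_Z,\cdot)$. If $Z$ approximates $Y^*$, then $F_{\mathcal A}(X_Z,Y^*)\le v+3\eta$. So the best pair found has value at most $v+4\eta\le v+\varepsilon(\bar v-v)$. □

For the converse we need graphs that are far from bipartite globally but almost forests locally. Such random graphs are a standard source of integrality gaps; see [2].

**Lemma 4.3.** *For each $\eta\in(0,1)$ there are an integer $D$, a number $\gamma>0$, and a randomized polynomial time procedure with the following property. Given a large even $N$, it produces with probability $1-o(1)$ a $D$-regular graph on $[N]$ such that:*

*(a) its adjacency matrix satisfies $A\succeq-\eta DI$;*

*(b) every nonempty set $S$ with $|S|\le\gamma N$ spans at most $(1+2\eta)(|S|-1)$ edges.*

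*Proof.* Take $D\ge9/\eta^2$ and $g=\lceil3/\eta\rceil$, and use the pairing model of random $D$-regular graphs. With probability bounded away from zero, the outcome is simple and has girth greater than $g$ [6]. Conditioned on being simple, it is uniformly distributed. By Friedman's theorem [12], its nontrivial eigenvalues then have absolute value at most $2\sqrt{D-1}+1\le\eta D$ with probability $1-o(1)$.

A given set of $s\le N/2$ vertices spans at least $j$ edges with probability at most $2^{Ds}(2s/N)^j$. Hence the probability that some set of $s\le\gamma N$ vertices spans more than $(1+\eta)s$ edges is at most

$$\sum_{1\le s\le\gamma N}\big(2^{D+4}(s/N)^\eta\big)^s,$$

which is $o(1)$ for small $\gamma$.

Sample up to $N$ times, stopping when the girth exceeds $g$. Sets of size at most $g$ then span forests, and for $s>g$ we have $(1+\eta)s\le(1+2\eta)(s-1)$. □

A *free game* with $N$ questions and $m$ answers is a matrix $V$ with entries in $[0,1]$ whose rows and columns are indexed by $[N]\times[m]$. Its value is

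$$\max_{a,b:[N]\to[m]}\ N^{-2}\sum_{u,w\in[N]}V_{(u,a(u)),(w,b(w))}.$$

Aaronson, Impagliazzo and Moshkovitz [1, Section 6.3] proved the following. For each fixed $\sigma>0$, a 3SAT formula of size $s$ can be transformed in time $\exp(s^{1/2+o(1)})$ into a free game whose value is $1$ if the formula is satisfiable and at most $\sigma$ otherwise. By duplicating questions and answers, we may assume that both players have the same $N$ and $m$, with $N$ even and $N\ge s$. The *randomized Exponential Time Hypothesis* states that bounded-error algorithms for 3SAT need time $2^{\Omega(s)}$.

**Theorem 4.4.** *Assume the randomized Exponential Time Hypothesis, and fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. No bounded-error algorithm for (1.2) with $d=2$ attains ratio $1/2+\varepsilon$ in time $n^{O((\log n)^{1-\delta})}$ times a polynomial in the input size, even when $\mathcal P=\emptyset$.*

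*Proof.* Let $\eta=\varepsilon/12$, and take $D,\gamma$ from Lemma 4.3. Put

$$j_0=\lceil1/\eta\rceil,\qquad T=(D+1)^{j_0}/\gamma,\qquad\sigma=\eta/T^2.$$

Given a formula, construct the free game $V$ above, and a graph on its questions as in Lemma 4.3. Index the $n=Nm$ coordinates by question–answer pairs. Define

$$a_{ii'jj'}=-\tfrac14(V_{ij}+V_{ij'}+V_{i'j}+V_{i'j'})$$

if the questions of $i,i'$ are adjacent and those of $j,j'$ are adjacent, and $a_{ii'jj'}=0$ otherwise. Diagonal matrices show that $\bar v=0$.

For feasible $X$, let $\xi_i$ be the sum of $X_{ii'}$ over those $i'$ whose question is adjacent to that of $i$. Define $\zeta_j$ from $Y$ in the same way. Then

$$-F_{\mathcal A}(X,Y)=\sum_{i,j}\xi_i\zeta_jV_{ij}.\tag{4.1}$$

If the game has value $1$, place the matrix $(A+\eta DI)/((1+\eta)DN)$ on the coordinates selected by each winning strategy. This gives $-v\ge(1+\eta)^{-2}\ge1-2\eta$.

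Suppose now that the value is at most $\sigma$, and let $(X,Y)$ be feasible. Summing $X$ over answers gives a positive semidefinite matrix $\bar X\in\Sigma_N$. Let $\pi$ be its vector of row sums. Put $H_0=\{u\mid\pi(u)>T/N\}$, and let $H_{j+1}$ consist of $H_j$ and its neighbours. Then $|H_{j_0}|\le\gamma N$, and $\pi(H_{j+1}\setminus H_j)\le\eta$ for some $j<j_0$. Set $H=H_j$ and $h=\pi(H)$.

Give each edge $uu'$ inside $H$ the weight $2\bar X_{uu'}$. For any threshold, apply Lemma 4.3(b) to the components formed by the edges above that threshold. This shows that a greedy maximum-weight spanning forest contains at least a $1/(1+2\eta)$ fraction of those edges. Integrating over thresholds, the weight $w$ of the forest is at least the same fraction of the total edge weight inside $H$.

Let $z\in\{\pm1\}^H$ be a proper two-colouring of the forest, extended by zero. Then

$$0\le z^\top\bar Xz\le h-2w.$$

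So the edges inside $H$ have weight at most $h/2+\eta$. The entries $\bar X_{uu'}$ with $u\in H$, $u'\notin H$ and $uu'$ an edge sum to at most $\eta$.

Consequently, the mass of $\xi$ is at most $h/2+2\eta$ on questions in $H$ and at most $1-h$ on the others. Each question outside $H$ carries mass at most $T/N$. Define $H'$ and $h'$ from $Y$ likewise.

Outside $H$ and $H'$, the vectors $N\xi/T$ and $N\zeta/T$ are dominated by randomized strategies for the game. This part of (4.1) is therefore at most $T^2\sigma=\eta$. Bounding $V$ by $1$ in the other three parts, we obtain

$$\begin{aligned}-F_{\mathcal A}(X,Y)&\le\eta+\big(\tfrac h2+2\eta\big)\big(\tfrac{h'}2+2\eta\big)+\big(\tfrac h2+2\eta\big)(1-h')+(1-h)\big(\tfrac{h'}2+2\eta\big)\\&\le\tfrac h2+\tfrac{h'}2-\tfrac34hh'+9\eta\ \le\ \tfrac12+9\eta.\end{aligned}$$

For a satisfiable formula, an algorithm with ratio $1/2+\varepsilon$ returns a pair with

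$$-F_{\mathcal A}(X,Y)\ge(1/2+\varepsilon)(1-2\eta)\ge1/2+10\eta.$$

It therefore decides satisfiability. Since $\log n\le s^{1/2+o(1)}$, the stated running time would be $\exp(o(s))$, contrary to the hypothesis. □

**Remark 4.5.** StBQP has a PTAS [17]. Under the hypothesis of Theorem 4.4, its doubly nonnegative relaxation has none, and is thus harder to approximate than the problem it relaxes.

## 5 Final Remarks

For StBQP and any fixed polynomial budget of at least $n(n+1)$ cuts, the best worst-case error of (1.2) tends to $4$ when the cuts are chosen in advance, and to $1$ when they may depend on the instance. The lifted linear programs of [17] reach every fixed accuracy at polynomial size. So additional variables achieve what polynomially many cuts on $X$ and $Y$ separately cannot. These conclusions are asymptotic and concern the worst case. They do not exclude that cuts are effective on small or structured instances.

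Two questions remain open. The first is whether the factor $(\log\log n)^6$ in Theorem 3.7 can be removed. The second is to determine the thresholds of Sections 3 and 4 for $d\ge3$.
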